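# Minimax Rates, up to Logarithms, for Integrated Density Derivative Products with an Unknown Surface of Discontinuity

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Plug-in bandwidth rules require integrals of products of density derivatives. We study these, and other smooth integral functionals of derivatives up to order $\nu\ge1$, for a density on the $d$-dimensional cube made of two pieces of smoothness $s\ge\nu+1$. The surface between the pieces is unknown, and the density and its derivatives may jump across it by arbitrarily small amounts. We assume that neither piece is thin and that the surface has bounded area in the box-counting sense. Suppose also that the functional is non-degenerate and that small smooth perturbations of a hyperplane are allowed as surfaces. Then the minimax root-mean-squared error has exact order $n^{-1/(2\nu+1)}$ if $s>\nu d$. Otherwise its order is $n^{-s/\{\nu(2s+d)\}}$, up to logarithmic factors. The second regime has no univariate counterpart. Both rates are attained by correcting a pilot fit with a singular weight function. The results are applied to the estimation of the asymptotically optimal bandwidth.

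*Keywords*: BANDWIDTH SELECTION; DISCONTINUITY SURFACE; INTEGRAL FUNCTIONALS; MINIMAX RATE; MOMENT MATCHING

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent observations from a density $f$ on $I=[0,1]^d$. Suppose that $f$ equals a smooth function $f_1$ on a set $\Omega_1$ and another smooth function $f_2$ on $\Omega_2=I\setminus\Omega_1$, and that $f_1$, $f_2$ and $\Omega_1$ are all unknown. We wish to estimate

$$\theta(f)=\int_{\Omega_1}\Phi[f_1]+\int_{\Omega_2}\Phi[f_2],\qquad \Phi[v](x)=\Phi\{x,(\partial^\alpha v(x))_{|\alpha|\le\nu}\},\tag{1}$$

where $\nu\ge1$ and $\Phi$ is a given twice continuously differentiable function. Derivatives are thus taken within each piece. The main examples are the products $\int\partial^\alpha f\,\partial^\beta f$ with $|\alpha|\le|\beta|=\nu$. Others are the integrated squared Laplacian, which determines the optimal bandwidth, and $\int\|\nabla f\|^2$, which is the smoothness term in the criterion of Mumford and Shah (1989).

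Without discontinuities the problem is well understood; see Hall and Marron (1987), Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1997). Given enough smoothness, there are $\sqrt n$-consistent estimators which attain an information bound. Van Es and Hoogstrate (1994) showed that kernel estimators deteriorate in non-smooth cases. Cheng (1997a) proposed local polynomial estimators for a univariate density with a known boundary. She also conjectured that bounds like those of Bickel and Ritov hold, and can be attained, when the density or its derivatives have jumps.

In several dimensions the jumps lie on a surface, which is an infinite-dimensional nuisance parameter. Korostelev and Tsybakov (1993) studied the estimation of such surfaces and of the areas that they enclose. Gayraud (1997) and Reiß and Selk (2017) treated functionals of a support boundary. Those results concern a sharp edge and functionals that do not involve derivatives of the density. More recently, Gunsilius and Van Dijcke (2023) estimated a discontinuous regression function by the Mumford–Shah criterion, and Bertin and Klutchnikoff (2026) gave a minimax theory for pointwise density estimation on irregular domains. We know of no earlier minimax rate for functional (1) when the surface is unknown.

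For pieces of smoothness $s\ge\nu+1$, and under the conditions of Sections 2 and 3, we prove that the minimax root-mean-squared error is

$$n^{-1/(2\nu+1)}+n^{-s/\{\nu(2s+d)\}}\tag{2}$$

up to logarithmic factors. These factors are absent when $s>\nu d$. In particular, no $\sqrt n$-theory is possible for jumps at unknown positions, however smooth the pieces may be.

The first term in expression (2) does not depend on $d$, although the difficulty of locating the surface does. Suppose that $f_1-f_2$ vanishes to order $\nu$ on a Lipschitz surface. Raising the surface by $t$ over a patch of diameter $t$ changes the density by order $t^\nu$ on a volume $t^d$. This cannot be detected if $t$ is much below $n^{-1/(2\nu+d)}$. Errors of this size on all the patches could move $\theta$ by order $n^{-1/(2\nu+d)}$. Our estimator corrects their total effect without finding them.

The second term dominates when $s<\nu d$. It is the $\nu$th root of the rate for estimating the density itself. The reason is that a displacement of the surface is invisible where $f_1=f_2$, and the position of this set is uncertain. We show that averaging along the surface cannot remove the resulting error. The proof uses priors with matching moments, a device that Lepski *et al.* (1999) and Cai and Low (2011) developed for non-smooth functionals. Here it is needed even when $\Phi$ is quadratic.

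Section 2 defines the model and the estimators. Section 3 states the upper and lower bounds, and Section 4 applies them to bandwidth selection. The two theorems are proved in the appendices.

## 2. THE ESTIMATORS

Distances are in the maximum norm, cubes are closed, and $|S|$ is the volume of a set $S$. Fix $s\ge\nu+1$ and put $k=\lceil s\rceil-1$. Let $\mathcal H(s,L)$ consist of the functions on $I$ whose derivatives of order at most $k$ are bounded by $L$, and whose $k$th derivatives are Hölder continuous with exponent $s-k$ and constant $L$.

Let $\mathcal O$ be a collection of Borel sets $\Omega_1\subset I$. Write $\partial\Omega$ for the boundary of $\Omega_1$ relative to $I$. We assume that, for some integer $M\ge2$, every member of $\mathcal O$ has the following properties.

(G1) If $i\in\{1,2\}$, $x\in\Omega_i$ and $0<r\le1/M$, then $\Omega_i$ contains an axis-parallel cube of side $r/M$ whose points are all within distance $r$ of $x$.

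(G2) For every integer $J\ge1$, $\partial\Omega$ meets at most $MJ^{d-1}$ of the $J^d$ cubes in the regular partition of $I$.

Condition (G1) is the corkscrew condition of Jerison and Kenig (1982), and it excludes thin pieces. Both conditions hold, for large $M$, when the pieces are uniformly Lipschitz domains. Corners and several components are allowed. The model is

$$\mathcal F=\{f=f_1 1_{\Omega_1}+f_21_{\Omega_2}:\ f\text{ is a density},\ f_1,f_2\in\mathcal H(s,L),\ \Omega_1\in\mathcal O\}.$$

No lower bound is placed on the size of the jump or on $f$. Taking $f_2=0$ gives an unknown support. The value of functional (1) does not depend on the representation of $f$, because $\partial\Omega$ is a null set.

Define

$$b=\lfloor(n/\log n)^{1/(2s+d)}\rfloor^{-1},\qquad \eta=b^s,\qquad \delta=\max(n^{-1/(2\nu+1)},\,\eta^{1/\nu}).\tag{3}$$

Thus $\eta\asymp(\log n/n)^{s/(2s+d)}$. Divide $I$ into cubes of side $b$, called *bins*, and each bin into cubes of side $b/(4M^2)$, called *cells*. Split the sample into two halves.

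The first half gives a minimum distance pilot, in the manner of Yatracos (1985). For a cell $C$ with centre $x_C$ and for $|\alpha|\le k$, let

$$\varphi_{C,\alpha}(x)=b^{-d}\{(x-x_C)/b\}^\alpha1_C(x),$$

and let $\bar\varphi_{C,\alpha}$ be its average over the first half. Choose a finite $\eta$-net of $\mathcal F$ for the distance $\max_{C,\alpha}|\int\varphi_{C,\alpha}(f-f')|$. One exists because only finitely many bounded coordinates are involved. Let

$$\hat f=\hat f_11_{\hat\Omega_1}+\hat f_21_{\hat\Omega_2}$$

minimize $\max_{C,\alpha}|\int\varphi_{C,\alpha}\hat f-\bar\varphi_{C,\alpha}|$ over the net.

The second half corrects $\theta(\hat f)$. Suppose that the pilot has put a point in the wrong piece. There the density is in error by about $\pm(\hat f_1-\hat f_2)$, and the integrand by about $\pm(\Phi[\hat f_1]-\Phi[\hat f_2])$, with the same sign. The ratio of the two differences therefore converts the first error into the second. The integral of the first error against a known weight can be estimated without bias.

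For a bin $Q$, let $Q^*$ be the set of points of $I$ within distance $b$ of $Q$. Call $Q$ *flagged* if $Q^*$ meets $\partial\hat\Omega$, and let $S$ be the union of the flagged bins. On each flagged bin, let $p$ be the Taylor polynomial of degree $k$ of $\hat f_1-\hat f_2$ at the centre of the bin. On $S$ put

$$\Psi=\Phi[\hat f_2+p]-\Phi[\hat f_2],\qquad W=\Psi/p,\qquad W_\delta=W\,1(|W|\le\delta^{-\nu}).\tag{4}$$

Set $W=W_\delta=0$ outside $S$ and wherever $p=0$. If the second half consists of $X'_1,\ldots,X'_{n'}$, the estimator is

$$\hat\theta=\theta(\hat f)+\frac1{n'}\sum_{l=1}^{n'}W_\delta(X'_l)-\int W_\delta\hat f,\tag{5}$$

truncated to $[-B,B]$, where $B=\sup_{\mathcal F}|\theta|$. The weight $W$ is singular near the zeros of $p$. Because $p$ is a polynomial on each bin, the singularity is never worse than that of $y^{-\nu}$ at $y=0$; see inequality (9).

## 3. ASYMPTOTIC PROPERTIES OF THE ESTIMATORS AND LOWER BOUNDS

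Put $\lambda_n=\log n$ if $\nu=1$ and $\lambda_n=1$ if $\nu\ge2$.

**Theorem 1.** Let $d\ge1$, $\nu\ge1$ and $s\ge\nu+1$, and assume conditions (G1) and (G2). There is a constant $C$, depending only on $d,\nu,s,L,M$ and $\Phi$, such that for all large $n$

$$\sup_{f\in\mathcal F}\,[E_f\{\hat\theta-\theta(f)\}^2]^{1/2}\le C\,(n^{-1/(2\nu+1)}+\lambda_n\eta^{1/\nu}).$$

For a lower bound, $\Phi$ must really depend on the derivatives of order $\nu$, and the surface must be free to move. We require orthonormal co-ordinates $(x',y)\in\mathbb R^{d-1}\times\mathbb R$, centred at an interior point $x_0$ of $I$, with the following properties.

(L1) There are $L_0<L$, $c_0\ne0$ and strictly positive $f_1^0,f_2^0\in\mathcal H(s,L_0)$ such that

$$f_1^0-f_2^0=c_0y^\nu,\qquad \Phi[f_1^0](x_0)\ne\Phi[f_2^0](x_0),$$

and $f^0=f_1^01(y<0)+f_2^01(y\ge0)$ is a density on $I$.

(L2) For some $a_0>0$, $\mathcal O$ contains $\{x\in I:y<g(x')\}$ for every infinitely differentiable $g$ that vanishes for $|x'|>a_0$ and has Hölder norm of order $s/\nu$ at most $a_0$. When $d=1$, $g$ is a constant.

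Let $R_n=\inf_T\sup_{f\in\mathcal F}[E_f\{T-\theta(f)\}^2]^{1/2}$, where the infimum is over all estimators.

**Theorem 2.** Let $d\ge1$, $\nu\ge1$ and $s\ge\nu+1$, and assume conditions (L1) and (L2). There is a constant $c>0$ such that for all large $n$

$$R_n\ge c\,\{n^{-1/(2\nu+1)}+(\eta/\log n)^{1/\nu}\}.$$

The bound still holds if $\mathcal F$ is restricted to the densities with $\sup|f-f^0|\le\epsilon$ and $|\theta(f)-\theta(f^0)|\le\epsilon$, for any fixed $\epsilon>0$.

Since $s/\{\nu(2s+d)\}>1/(2\nu+1)$ exactly when $s>\nu d$, the two theorems combine as follows.

**Corollary 1.** Assume conditions (G1), (G2), (L1) and (L2), and let $s\ge\nu+1$.

(a) If $s>\nu d$, then $R_n\asymp n^{-1/(2\nu+1)}$.

(b) If $s\le\nu d$, then

$$c\,(\log n)^{-1/\nu}\le R_n\,(n/\log n)^{s/\{\nu(2s+d)\}}\le C\lambda_n .$$

*Remark 1.* Condition (L1) holds for every product $\Phi[v]=\partial^\alpha v\,\partial^\beta v$ with $|\alpha|\le|\beta|=\nu$, and every $L>1$. Choose the $y$-direction with no zero component and take $c_0$ small. Let $f_2^0$ be a constant if $|\alpha|$ is $0$ or $\nu$, and a constant plus $c_0(x-x_0)^\alpha$ otherwise.

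A constant $f_2^0$ also serves for $\|\nabla v\|^2$ and for the squared Laplacian. It serves for the Fisher information $\int\|\nabla f\|^2/f$ over densities with $f\ge f_{\min}$, where $0<f_{\min}<1$, after $\Phi$ has been modified below $f_{\min}$. For $\int\|\nabla f\|^2$ and the Fisher information the rate is $n^{-1/3}$ if $s>d$. It is $n^{-s/(2s+d)}$, up to logarithms, if $2\le s\le d$.

*Remark 2.* The ceiling $n^{-1/(2\nu+1)}$ is due to ignorance of the surface. If $\Omega_1$ is known, then $\theta(\hat f)$ has root-mean-squared error $O(b^{s-\nu+1})$; see the end of Appendix A. The exponent of $n$ in that bound tends to $-\frac12$ as $s\to\infty$.

*Remark 3.* Theorem 1 needs no differentiability of the surface, whereas Theorem 2 uses only surfaces of smoothness $s/\nu$. Smoothness of the surface up to that order therefore does not improve the exponent. The first term of Theorem 2 is obtained from a vanishing multiple of one fixed smooth bump. Hence, when $s>\nu d$, no finite order of smoothness improves it.

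*Remark 4.* We have not determined the logarithmic factor in Corollary 1(b), nor the rate when $s<\nu d$ and the surface is known to be smoother than $s/\nu$. The theorems do not cover $s<\nu+1$, thin pieces, or junctions of three pieces. The pilot requires a search over a very large net, and we make no claim of computational efficiency.

## 4. APPLICATIONS TO AUTOMATIC BANDWIDTH SELECTION

The tuning constants (3) depend on $s$. They can be chosen from the data by the method of Lepski (1990), at the cost of at most a logarithmic factor.

**Corollary 2.** Assume conditions (G1) and (G2), and fix $\bar s\ge\nu+1$. There is an estimator not depending on $s$ whose root-mean-squared error over $\mathcal F$, for every $s\in[\nu+1,\bar s]$, is at most a constant times

$$r_n(s)=(\log n/n)^{1/(2\nu+1)}+\lambda_n(\log n/n)^{s/\{\nu(2s+d)\}}.$$

*Proof.* Take a grid of values $s'\in[\nu+1,\bar s]$, starting at $\nu+1$, with mesh $1/\log n$. For each, construct $\hat\theta_{s'}$ for the ball $\mathcal H(s',dL)$, which contains $\mathcal H(s,L)$ when $s'\le s$. In doing so, replace $n^{-1/(2\nu+1)}$ by $(\log n/n)^{1/(2\nu+1)}$ in the definition of $\delta$.

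The constants in Appendix A are uniform over this range of $s'$. By inequalities (10) and (11) and Bernstein's inequality, there is a constant $C_*$ such that the interval $\hat\theta_{s'}\pm C_*r_n(s')$ contains $\theta$ with probability $1-O(n^{-2})$, for each $s'\le s$.

Intersect these intervals in increasing order of $s'$. Take the midpoint of the last non-empty intersection, truncated to a fixed interval containing all possible values of $\theta$. With probability $1-O(n^{-2}\log n)$, its error is at most $2C_*r_n(s')$, where $s'$ is the largest grid point not exceeding $s$. Finally, $r_n(s')\asymp r_n(s)$. $\square$

Now consider local linear density estimation within each piece, using a spherically symmetric kernel $K$. Let $\theta$ be the integrated squared Laplacian, so that $\nu=2$. The usual asymptotic expression for the mean integrated squared error is $h^4\mu_2^2\theta/4+(nh^d)^{-1}\int K^2$, where $\mu_2=\int x_1^2K$. It is minimized by

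$$h_*=\Big(\frac{d\int K^2}{\mu_2^2\,\theta\,n}\Big)^{1/(d+4)}.$$

For $d=1$ this is the target of the plug-in rules of Cheng (1997a, b).

**Corollary 3.** Let $s\ge3$, assume conditions (G1), (G2), (L1) and (L2) for the squared Laplacian, and fix $0<\theta_0<\theta(f^0)$. Over $\{f\in\mathcal F:\theta(f)\ge\theta_0\}$, the minimax value of $\{E(\hat h/h_*-1)^2\}^{1/2}$ has exact order $n^{-1/5}$ if $s>2d$. If $s\le2d$, its order is $n^{-s/(4s+2d)}$ up to logarithmic factors.

*Proof.* The map $\theta\mapsto\theta^{-1/(d+4)}$ and its inverse are Lipschitz on the relevant compact intervals, and the map is bounded away from 0 there. Estimators of either quantity can be truncated to these intervals. Apply Theorem 1 and the last sentence of Theorem 2. $\square$

## APPENDIX A: PROOF OF THEOREM 1

The symbol $\lesssim$ hides constants depending only on $d,\nu,s,L,M$ and $\Phi$. Since $s\ge\nu+1$, the derivatives of order at most $\nu$ of any member of $\mathcal H(s,L)$ are Lipschitz. All the arguments of $\Phi$ stay in a fixed compact set.

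### A.1. The pilot

We have $|\varphi_{C,\alpha}|\le b^{-d}$, $\int\varphi_{C,\alpha}^2f\le Lb^{-d}$ and $n\eta^2b^d\ge\log n$. There are $O(n)$ functions $\varphi_{C,\alpha}$. By Bernstein's inequality, for a large constant $A$, the event

$$\mathcal E=\Big\{\max_{C,\alpha}\Big|\bar\varphi_{C,\alpha}-\int\varphi_{C,\alpha}f\Big|\le A\eta\Big\}$$

has probability $1-O(n^{-2})$. On $\mathcal E$, the definition of $\hat f$ gives

$$\max_{C,\alpha}\Big|\int\varphi_{C,\alpha}(f-\hat f)\Big|\le(2A+1)\eta.\tag{6}$$

From now on we condition on a first half sample for which $\mathcal E$ occurs.

**Lemma 1.** If a bin $Q$ meets $\Omega_i$, there is an index $j=j(i,Q)$ such that

$$|\partial^\alpha(f_i-\hat f_j)|\lesssim\eta b^{-|\alpha|}\quad\text{on }Q,\qquad|\alpha|\le\nu.$$

If $Q$ is not flagged, then $Q\subset\hat\Omega_j$.

*Proof.* Condition (G1) with $r=b$ gives a cube $C_1\subset\Omega_i\cap Q^*$ of side $b/M$. Let $\hat\Omega_j$ be the piece that contains its centre. Apply (G1) to $\hat\Omega_j$ at that centre, with $r=b/(2M)$. This gives a cube of side $b/(2M^2)$ inside $C_1\cap\hat\Omega_j$. That cube contains a cell $C$, on which $f-\hat f=f_i-\hat f_j$.

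Let $q$ be the Taylor polynomial of degree $k$ of $f_i-\hat f_j$ at $x_C$. On $Q^*$, the derivatives of order $|\alpha|\le\nu$ of the remainder are $O(\eta b^{-|\alpha|})$. By inequality (6), $\int\varphi_{C,\alpha}q=O(\eta)$ for all $|\alpha|\le k$. The Gram matrix of the monomials on a fixed cube is non-singular, so the polynomial $v\mapsto q(x_C+bv)$ has coefficients $O(\eta)$. This proves the first assertion.

If $Q$ is not flagged, the connected set $Q^*$ lies in a single piece of the pilot. That piece must be $\hat\Omega_j$. $\square$

### A.2. Reduction to the flagged bins

Define $\tilde f=\hat f_{j(i,Q)}$ on $Q\cap\Omega_i$, and put $e=f-\tilde f$. Derivatives of $f$, $\hat f$ and $\tilde f$ are taken piecewise. By Lemma 1, $\tilde f=\hat f$ outside $S$, and $|\partial^\alpha e|\lesssim\eta b^{-|\alpha|}$ almost everywhere for $|\alpha|\le\nu$. We claim that

$$\Big|\int_I(\Phi[f]-\Phi[\tilde f])\Big|\lesssim\eta b^{1-\nu}.\tag{7}$$

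Call a bin *clean* if it is not flagged and does not meet $\partial\Omega$. By condition (G2), only $O(b^{1-d})$ bins are not clean. Their total volume is $O(b)$ and the integrand is $O(\eta b^{-\nu})$, so their contribution obeys the bound.

On a clean bin, Taylor's formula gives

$$\Phi[f]-\Phi[\hat f]=\sum_{|\alpha|\le\nu}w_\alpha\,\partial^\alpha e+O(\eta^2b^{-2\nu}).$$

Here $w_\alpha$ is a first partial derivative of $\Phi$ evaluated at $\hat f$, and it is bounded and Lipschitz on the bin. The remainder is $O(\eta b^{1-\nu})$ because $s\ge\nu+1$. So are the terms with $|\alpha|<\nu$.

In a term with $|\alpha|=\nu$, integrate by parts once on each clean bin. The volume integrals total $O(\eta b^{1-\nu})$. Two clean bins with a common face lie in the same piece of $f$ and in the same piece of $\hat f$, so their integrals over that face cancel. Every other face lies on the boundary of $I$ or belongs to a bin that is not clean. These faces have total area $O(1)$, and the integrand on them is $O(\eta b^{1-\nu})$. This proves inequality (7).

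At almost every point of $S$, each of $\tilde f$ and $\hat f$ is given by $\hat f_1$ or by $\hat f_2$. Hence there is a function $\sigma$ with values in $\{-1,0,1\}$ such that

$$\tilde f-\hat f=\sigma(\hat f_1-\hat f_2),\qquad\Phi[\tilde f]-\Phi[\hat f]=\sigma(\Phi[\hat f_1]-\Phi[\hat f_2]).$$

Also $|\partial^\alpha(\hat f_1-\hat f_2-p)|\lesssim\eta b^{-|\alpha|}$ on $S$ for $|\alpha|\le\nu$, and $|S|\lesssim b$. Together with inequality (7), these facts give

$$\theta(f)-\theta(\hat f)=\int_S\sigma\Psi+O(\eta b^{1-\nu}),\qquad f-\hat f=\sigma p+O(\eta)\ \text{ on }S.\tag{8}$$

### A.3. The size of the weight

The next lemma rests on the classical estimate for the logarithmic derivative of a polynomial.

**Lemma 2.** For a polynomial $q$ of degree at most $k$, a bin $Q$, $\tau>0$ and $|\alpha|\ge1$,

$$|\{x\in Q:|\partial^\alpha q|>\tau|q|\}|\le2|\alpha|k^2b^{d-1}\tau^{-1/|\alpha|}.$$

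*Proof.* First let $\partial^\alpha=\partial_l$, and fix a line parallel to the $l$th axis. If $q$ vanishes identically on the line, the set does not meet it. Otherwise $|\partial_lq/q|\le\sum_r|x_l-z_r|^{-1}$, where the sum is over at most $k$ complex roots. So $x_l$ must be within $k/\tau$ of the real part of a root, and the set has length at most $2k^2/\tau$ on the line. Now apply Fubini's theorem.

In general, pass from $q_0=q$ to $q_{|\alpha|}=\partial^\alpha q$ by one differentiation at a time. If $|\partial^\alpha q|>\tau|q|$, then $|q_r|>\tau^{1/|\alpha|}|q_{r-1}|$ for some $r$. The first case applies to each of these sets. $\square$

By definition (4), $|\Psi|\lesssim1$ and $|\Psi|\le C_1\max_{|\alpha|\le\nu}|\partial^\alpha p|$ for a constant $C_1$. In particular $\Psi=0$ on any bin where $p\equiv0$, so $\Psi=Wp$ almost everywhere on $S$.

If $|W|>\tau>C_1$, then $|\partial^\alpha p|>(\tau/C_1)|p|$ for some $\alpha$ with $1\le|\alpha|\le\nu$. Summing Lemma 2 over the $O(b^{1-d})$ flagged bins gives

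$$|\{|W|>\tau\}|\lesssim\tau^{-1/\nu}.\tag{9}$$

This holds trivially for $\tau\le C_1$ as well. Integrating over $\tau$, we obtain

$$\int|W_\delta|\lesssim\lambda_n\delta^{1-\nu},\qquad\int W_\delta^2\lesssim\delta^{1-2\nu},\qquad|W_\delta|\le\delta^{-\nu}.\tag{10}$$

### A.4. Bias and variance

Before truncation, the conditional bias of estimator (5) is $\theta(\hat f)-\theta(f)+\int W_\delta(f-\hat f)$. By equations (8) this equals

$$-\int_{\{|W|>\delta^{-\nu}\}}\sigma\Psi+O\Big(\eta b^{1-\nu}+\eta\int|W_\delta|\Big).$$

The first term is $O(\delta)$ by inequality (9). We have $\eta b^{1-\nu}\le\eta^{1/\nu}$, because $s-\nu+1\ge s/\nu$. We also have $\eta\delta^{1-\nu}\le\eta^{1/\nu}$, because $\delta\ge\eta^{1/\nu}$. Therefore

$$|\text{conditional bias}|\lesssim\delta+\lambda_n\eta^{1/\nu}.\tag{11}$$

Since $f\le L$, inequalities (10) bound the conditional variance by a constant times $n^{-1}\delta^{1-2\nu}\le\delta^2$. Truncation cannot increase the error, and the complement of $\mathcal E$ adds $O(n^{-2})$ to the mean-squared error. This proves Theorem 1. $\square$

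For Remark 2, let $\mathcal O=\{\Omega_1\}$. Then $\hat\Omega_i=\Omega_i$, so $j(i,Q)=i$ and $\tilde f=\hat f$. Inequality (7) gives the stated bound.

## APPENDIX B: PROOF OF THEOREM 2

Put $\Psi^0=\Phi[f_1^0]-\Phi[f_2^0]$. After changing the sign of $\Phi$ if necessary, we can choose $0<a_1\le a_0$ so that $\{|x'|\le a_1,|y|\le a_1\}$ lies in $I$ and $\Psi^0$ is bounded below there by a positive constant. We use formula (1) also for functions that do not integrate to 1.

### B.1. The first term

The exponent here is the familiar one for locating a cusp (Raimondo, 1998). Fix a smooth function $\psi_0$ supported in $\{|x'|\le a_1\}$, with $0\le\psi_0\le1$ and $\psi_0(0)=1$. Let $t=n^{-1/(2\nu+1)}$, and let $F$ equal $f_1^0$ for $y<t\psi_0(x')$ and $f_2^0$ elsewhere. Then

$$F-f^0=c_0y^\nu1\{0\le y<t\psi_0(x')\},\qquad\int F=1+O(t^{\nu+1}).$$

For large $n$ the density $f=F/\int F$ belongs to $\mathcal F$. It satisfies $\theta(f)-\theta(f^0)\gtrsim t$ and $\int(f-f^0)^2/f^0\lesssim t^{2\nu+1}=n^{-1}$. The two-point method (Tsybakov, 2009, chapter 2) gives $R_n\gtrsim t$.

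When $d=1$ the second term of Theorem 2 is of smaller order than the first, because $s>\nu$. So from now on let $d\ge2$.

### B.2. A family of densities

Let $t=a\eta^{1/\nu}$, where $a>0$ is a small constant. Since $s>\nu$, we have $t\le b/2$ for large $n$.

Place $N\asymp b^{1-d}$ disjoint cubes of side $b$, called *patches*, in $\{|x'|\le a_1\}$. Fix a non-zero smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^{d-1}$. Let $\psi_j$ be its copy rescaled to patch $j$. Let $\chi$ be smooth, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. For $\omega=(z_j,u_j)_{j\le N}$, with $|z_j|\le1$ and $0\le u_j\le1$, define

$$g=t\sum_ju_j\psi_j(x'),\qquad f_2=f_2^0+c_0t^\nu\sum_jz_j\psi_j(x')^\nu\chi(y/b),$$

$$F_\omega=f_1^0\,1(y<g)+f_2\,1(y\ge g).$$

The powers of $\psi_j$ are chosen so that the jump across the surface, above patch $j$, is

$$c_0t^\nu\psi_j^\nu\,(u_j^\nu-z_j).$$

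It vanishes over the whole patch when $z_j=u_j^\nu$.

The Hölder norm of $g$ of order $s/\nu$ is $O(a)$, and that of $f_2-f_2^0$ of order $s$ is $O(a^\nu)$. Moreover $F_\omega-f^0$ is $O(t^\nu)$ and is supported in $\{|y|\le b\}$, so $\int F_\omega=1+O(t^\nu b)$. Hence, for small $a$ and large $n$,

$$f_\omega=F_\omega\Big/\int F_\omega\in\mathcal F,\qquad\theta(f_\omega)=\theta(F_\omega)+O(tb).\tag{12}$$

Splitting the integrals according to the patch below them, we have

$$\theta(F_\omega)-\theta(f^0)=\sum_j\{A_j(u_j)+B_j(z_j)-E_j(z_j,u_j)\}.\tag{13}$$

Here $A_j$ is the integral of $\Psi^0$ over $\{0\le y<g\}$ above patch $j$. The terms $B_j$ and $E_j$ are the integrals of $\Phi[f_2]-\Phi[f_2^0]$ above patch $j$, over $\{y\ge0\}$ and $\{0\le y<g\}$ respectively. That last integrand is $O(t^\nu b^{-\nu})$ and vanishes for $|y|>b$. Using $t\le b$ and $t^\nu b^{-\nu}\lesssim b^{s-\nu}\le b$, we obtain

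$$A_j'(u)\asymp tb^{d-1},\qquad|A_j|+|B_j|\lesssim tb^{d-1},\qquad|E_j|\lesssim tb^d.\tag{14}$$

### B.3. Two priors

Let $m=\lceil2\log n\rceil$ and $u_0=(2m)^{-1/\nu}$. Let $V$ be the de la Vallée Poussin kernel on the circle, normalized to have integral 1 (Zygmund, 1959). It is a trigonometric polynomial of degree less than $2m$, convolution with it reproduces trigonometric polynomials of degree at most $m$, and $\int|V|\le3$. Bernstein's inequality for trigonometric polynomials gives $\int|V'|\le6m$.

For $\xi$ on the circle and $0\le u\le u_0$, put

$$G(\xi,u)=w(u/u_0)\,V(\xi-\arcsin u^\nu),\qquad w(v)=v(1-v).$$

For every algebraic polynomial $q$ of degree at most $m$,

$$\int G(\xi,u)\,q(\sin\xi)\,d\xi=w(u/u_0)\,q(u^\nu).\tag{15}$$

Define the signed measure $d\mu=-\partial_uG\,d\xi\,du$, and set $z=\sin\xi$. Its total variation is at most

$$3\int_0^1|w'|+\tfrac14\cdot6m\arcsin\{1/(2m)\}<3.$$

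Since $G$ vanishes at $u=0$ and $u=u_0$, every bounded function of $z$ alone has $\mu$-integral 0. Integration by parts and equation (15) give

$$\int A_j(u)\,d\mu=\int_0^{u_0}A_j'(u)\,w(u/u_0)\,du\gtrsim tb^{d-1}u_0.$$

Thus the positive and negative parts of $\mu$ have the same mass, which lies in $(0,\frac32)$. Normalize them to probability measures $\pi_+$ and $\pi_-$. Under the prior $\Pi_\pm$, let the pairs $(z_j,u_j)$ be independent with distribution $\pi_\pm$.

Note that $b=o(u_0)$. By expressions (13) and (14), the two prior means of $\theta(F_\omega)$ differ by

$$D_n\gtrsim tu_0\asymp(\eta/\log n)^{1/\nu}.\tag{16}$$

Under either prior, the standard deviation of $\theta(F_\omega)$ is $O(N^{1/2}tb^{d-1})=O(tb^{(d-1)/2})$. This is $o(D_n)$ because $d\ge2$.

Above patch $j$, the difference $F_\omega-f^0$ depends only on $(z,u)=(z_j,u_j)$. Denote it by $\Delta(x;z,u)$.

**Lemma 3.** For $0\le l\le m$ and any points $x_1,\ldots,x_l$ above patch $j$,

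$$\int\prod_{r=1}^l\Delta(x_r;z,u)\,d\mu=0.$$

*Proof.* For $x=(x',y)$ with $0\le y<t\psi_j(x')$, put $u_x=y/\{t\psi_j(x')\}$. Since $\chi(y/b)=1$,

$$\Delta(x;z,u)=c_0t^\nu\psi_j(x')^\nu\times\begin{cases}z,&u\le u_x,\\ u_x^\nu,&u>u_x.\end{cases}$$

For every other $x$, $\Delta$ is affine in $z$ and does not depend on $u$.

The product is therefore a step function of $u$. Its jump at a point $v$ is a polynomial $q_v(z)$ of degree at most $l$. Every factor that changes at $v$ takes the same value on both sides when $z=v^\nu$, so $q_v(v^\nu)=0$. Integrating by parts in $u$ and using equation (15), the integral equals

$$\sum_{0<v<u_0}\int G(\xi,v)\,q_v(\sin\xi)\,d\xi=\sum_{0<v<u_0}w(v/u_0)\,q_v(v^\nu)=0.\qquad\square$$

### B.4. The priors cannot be distinguished

As in Wu and Yang (2016), we pass to a Poisson sample. Observe a Poisson process with intensity $2nF_\omega$. Under either prior, its restrictions to the regions above different patches are independent. Elsewhere its distribution does not depend on $\omega$.

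Fix a patch. Let $\Lambda_\zeta$, for $\zeta=(z,u)$, be the likelihood ratio of the process above that patch with respect to the intensity $2nf^0$. Under this reference intensity,

$$E(\Lambda_\zeta\Lambda_{\zeta'})=\exp\Gamma(\zeta,\zeta'),\qquad\Gamma(\zeta,\zeta')=2n\int\frac{\Delta(x;\zeta)\Delta(x;\zeta')}{f^0(x)}\,dx.$$

We have $|\Gamma|\lesssim nt^{2\nu}b^d\lesssim a^{2\nu}\log n$. Choose $a$ so small that $|\Gamma|\le m\exp(-2)$.

Put $\bar\mu=\pi_+-\pi_-$, which is a multiple of $\mu$ and has total variation 2. By Fubini's theorem and Lemma 3, $\iint\Gamma^l\,d\bar\mu\,d\bar\mu=0$ for $0\le l\le m$. Using $l!\ge l^l\exp(-l)$, we find that

$$E\Big(\int\Lambda_\zeta\,d\bar\mu\Big)^2\le4\sum_{l>m}\frac{\{m\exp(-2)\}^l}{l!}\le4\sum_{l>m}\exp(-l)\le4n^{-2}.$$

The two mixture distributions above one patch are therefore within $n^{-1}$ in total variation. The two full mixtures are within $N/n=o(1)$.

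Suppose now that an estimator $T$ has root-mean-squared error at most $D_n/40$ over $\mathcal F$. With probability tending to 1, the Poisson process has at least $n$ points. A random choice of $n$ of them is then an independent sample from $f_\omega$. Applied to this sample, $T$ is within $D_n/4$ of $\theta(f_\omega)$ with probability at least $0.99$.

By expression (12) and the bound on the prior standard deviations, $\theta(f_\omega)$ differs from the prior mean of $\theta(F_\omega)$ by $o_P(D_n)$. Comparing $T$ with the midpoint of the two prior means gives a test between the mixtures. Each of its error probabilities is at most $0.01+o(1)$, which contradicts the total variation bound. Hence $R_n\ge D_n/40$ for large $n$, and inequality (16) gives the second term of Theorem 2.

All the densities used in this appendix converge uniformly to $f^0$, and their values of $\theta$ converge uniformly to $\theta(f^0)$. This proves the last assertion of the theorem. $\square$
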